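# Exact Rates for Steering No-Regret Players without Payments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a mediator who steers two no-regret players toward joint investment using stationary signals and no payments. It is known that the directness gap cannot always be driven to zero in this way. For every choice of payoffs in the bad state, we determine the smallest reachable gap and, up to constant factors, the optimal speed of convergence to it. If $\varepsilon$ is the players' average regret, exactly five rates occur: $\varepsilon$, $\varepsilon^{1/2}$, $\varepsilon^{1/3}$, $\varepsilon^{1/4}$, and $\sqrt{\ln(1/\varepsilon)}\,e^{-\sqrt{2\lambda\ln(1/\varepsilon)}}$, where $\lambda$ is explicit. The last rate is slower than every power of the horizon, and pessimistically initialized Hedge forces it against all public and private policies. In contrast, EXP3.P players with the same initial weights can be steered at rate $T^{-1/4+o(1)}$.

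## I. Introduction

A regulator or platform that cannot pay its agents can still decide what each of them knows. When the agents are learning algorithms, the value of this power depends on how long they take to respond.

Yorulmaz, Velicheti, Bastopcu and Başar [1] study this problem in a repeated investment game with a good and a bad state, where each player runs one no-regret learner per signal. They show that signals alone cannot always eliminate the *directness gap*, the fraction of rounds in which the target is missed. They then add payments and bound the gap by order $T^{-1/2}$, with a better constant when the learners are favorably initialized. We ask what happens without the payments: *how much of the gap can signals close, and how fast?*

We allow private signals with arbitrary finite alphabets, and arbitrary payoffs in the bad state. Let $z_\theta$ and $w_\theta$ be the payoffs from investing alone and jointly in state $\theta\in\{G,B\}$. Let a bar denote the prior mean, and define

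$$D=z_Gw_B-z_Bw_G,\qquad f_\theta=\begin{cases}w_\theta,&D\le0,\\ z_\theta+w_\theta,&D>0,\end{cases}\qquad \delta^*=\begin{cases}0,&\bar f>0,\\ \bar f/f_B,&\bar f\le 0.\end{cases}$$

We prove that the best gap the mediator can guarantee is $\delta^*+\Theta(\Gamma(\varepsilon))$, with $\Gamma$ given in Table I.

**Table I. Optimal rates, with $\ell=\ln(1/\varepsilon)$ and $\lambda=\ln(|z_B|/w_B)$**

| Regime | Condition | $\Gamma(\varepsilon)$ |
|---|---|---|
| 1 | $\bar f>0$ | $\varepsilon$ |
| 2 | $\bar f\le0,\ D\le0$ | $\varepsilon^{1/2}$ |
| 3 | $\bar f\le0,\ D>0,\ w_B\le z_B$ | $\varepsilon^{1/3}$ |
| 4 | $\bar f\le0,\ D>0,\ z_B<w_B\le0$ | $\varepsilon^{1/4}$ |
| 5 | $\bar f\le0,\ D>0,\ w_B>0$ | $\sqrt{\ell}\,e^{-\sqrt{2\lambda\ell}}$ |

The games of [1] lie in Regimes 1 and 2, where public signals turn out to be optimal in both limit and rate. In Regime 5 the bad state is a stag hunt. Approaching $\delta^*$ then calls for ever longer chains of private signals, and each learner in a chain must outweigh the losses it recorded while waiting for its predecessor.

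The closest rate result is due to Lin and Chen [2], who obtain a worst-case loss of order $\varepsilon^{1/2}$ for one learning receiver. Our results show that no power law holds in general for two receivers. The polynomial rates for several players in [3], [4] use payments.

Our work also builds on static information design under adversarial equilibrium selection. When $w_B\ge z_B$, the number $\delta^*$ is the static value found by Morris, Oyama and Takahashi [5] through sequential obedience; see also [6]. Chains of signals go back to Rubinstein [7] and appear in investment games in [8], [9]. Selecting a Bayesian equilibrium by maximizing a potential follows Ui [10]. These works do not give learning rates.

Lastly, Wu, Xu and Yao [11] show that no-regret learning can take time exponential in the length of a dominance chain, and that forgetting helps. Related lower bounds for potential games appear in [12]. These papers construct hard games of growing size. Here the game is fixed and the mediator designs the chain, so a lower bound must cover every design. Our main tool is a version of sequential obedience that records switching *times*, together with explicit dual certificates.

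## II. Problem Formulation

In each round the state is drawn independently, and it equals $G$ with probability $\psi\in(0,1)$. Each player invests ($I$) or does not ($N$), with payoffs

| | $I$ | $N$ |
|---|---|---|
| $I$ | $(w_\theta,w_\theta)$ | $(z_\theta,0)$ |
| $N$ | $(0,z_\theta)$ | $(0,0)$ |

We write $y_\theta=w_\theta-z_\theta$, assume $0<z_G<w_G$, and scale all payoffs into $[-\frac12,\frac12]$. The game of [1] is the case $z_G=z_B$, $y_B<0$, in which $D<0$. We will use the identity

$$z_G\bar w-w_G\bar z=(1-\psi)D.\tag{1}$$

It shows that $\bar z<0$, and hence $z_B<0$, in Regimes 3–5. In Regimes 2–5 we have $f_B<0$, and we put

$$V^*=1-\delta^*=\psi\,(1+f_G/|f_B|).$$

A stationary *policy* consists of disjoint finite signal sets $S_1,S_2$ and a joint law $m$ of the state and the two signals, consistent with the prior. Each player sees only his own signal. We write $m(\theta,s,s')$ with the signals in either order, and $m(s,s')$ and $m(s)$ for marginals.

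Each signal $s$ has its own learner, which acts when $s$ is sent. Learners randomize independently and may know the round number. Let $d_t$ be the payoff that $I$ would give the learner in round $t$. Its regrets against $I$ and $N$ are

$$\sum_{t:\ s\text{ sent},\ N\text{ played}}d_t\qquad\text{and}\qquad-\sum_{t:\ s\text{ sent},\ I\text{ played}}d_t .$$

**Definition 1.** An *$R$-learner* keeps both expected regrets at most $R$ over $T$ rounds, in every adaptive environment with $|d_t|\le\frac12$. It may use full or bandit feedback.

For example, Hedge with rate $\eta$ and initial weights $\pi$ has expected regret at most $\ln(1/\pi_a)/\eta+\eta T/8$ against action $a$ [13, Ch. 2].

Let $\mathcal F_{t-1}$ be the history before round $t$. Given this history, let $p_t(s)$ be the probability that learner $s$ invests if called. The conditional mean of $d_t\mathbf 1\{s\text{ sent}\}$ is

$$\Delta_t(s)=\sum_{\theta,s'}m(\theta,s,s')\big(z_\theta+y_\theta p_t(s')\big).$$

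The directness gap $\delta(T)$ is the fraction of rounds in which $(I,I)$ is not played. The mediator knows the game, $T$ and $R$, and her value is

$$\delta_{\rm opt}(T,R)=\inf_{\text{policies}}\ \sup_{R\text{-learners}}\mathbb E\,\delta(T).$$

**Theorem 1.** There are constants $c,C,\varepsilon_0>0$, depending only on the game, such that the following holds. If $T\ge3$, $R\ge16\sqrt{T\ln T}$ and $\varepsilon:=R/T\le\varepsilon_0$, then

$$c\,\Gamma(\varepsilon)\le\delta_{\rm opt}(T,R)-\delta^*\le C\,\Gamma(\varepsilon).$$

Theorem 1 follows from Theorems 2–4 below, in which we keep its assumptions. These assumptions force $T$ to be large and give $1/T\le\varepsilon^2$, so terms of order $1/T$ are negligible.

## III. Steering No-Regret Players with Chains of Signals

We first describe the policies that attain the rates.

**Definition 2.** A *chain* is a path of signals $v_0,\dots,v_n$ that belong alternately to the two players. Each signal has a rank $r(v)\in\{1,\dots,n+1\}$. Edge $j=\{v_{j-1},v_j\}$ has a weight $(g_j,b_j)\in\mathbb R_+^2$, and we put

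$$Z_j=g_jz_G+b_jz_B,\qquad W_j=g_jw_G+b_jw_B.$$

The *margin* of a signal is a sum over its edges. Edge $j$ contributes $W_j$ if its other endpoint has lower rank, and $\min\{Z_j,W_j\}$ otherwise. The chain is *valid* if all margins are nonnegative. Its *capacity* is $K=\sum_j b_j/\sum_j g_j$.

Take a valid chain, scaled so that $\sum_j g_j=1$, and take $0<\alpha<\psi$ with $\alpha K\le1-\psi$. Define a policy by

$$m(G,v_{j-1},v_j)=\alpha g_j+\frac{\psi-\alpha}{n},\qquad m(B,v_{j-1},v_j)=\alpha b_j.\tag{2}$$

On the remaining probability $1-\psi-\alpha K$, the state is $B$ and both players receive a null signal.

**Lemma 1.** Let $\mu=z_G(\psi-\alpha)/n$. Under (2), every signal $s$ of the chain satisfies

$$\Delta_t(s)\ge\mu-\sum_{r(s')<r(s)}m(s,s')\,(1-p_t(s')).\tag{3}$$

For $R$-learners, the numbers $x_s=\frac1T\sum_t\mathbb E[1-p_t(s)]$, with $s$ in the chain, satisfy

$$\mu x_s\le\varepsilon+\sum_{r(s')<r(s)}m(s,s')\,x_{s'},\qquad \mathbb E\,\delta(T)\le1-\psi-\alpha K+2\max_sx_s.\tag{4}$$

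In particular, $x_s\le r(s)\,\varepsilon/\mu^{r(s)}$.

*Proof.* Use the probabilities in (2) as weights. The added good-state mass raises every $Z_j$ and $W_j$ by at least $\mu$, so all margins are at least $\mu$.

An edge $j=\{s,s'\}$ contributes $p_t(s')W_j+(1-p_t(s'))Z_j$ to $\Delta_t(s)$. This is at least $\min\{Z_j,W_j\}$. Since $|y_\theta|\le1$, it is also at least $W_j-m(s,s')(1-p_t(s'))$. This proves (3).

The expected regret against $I$ is $\sum_t\mathbb E[(1-p_t(s))\Delta_t(s)]\le R$, which gives the first part of (4). The second part is a union bound. The last claim follows by induction on the rank, as $\mu\le1$. ∎

Two weights serve as building blocks. The weight $e=(-z_B,z_G)$ has $(Z,W)=(0,D)$, and the weight $e'=(-w_B,w_G)$ has $(Z,W)=(-D,0)$.

**Lemma 2.** The following chains are valid.

(a) If $D\le0$ and $w_B<0$: one edge $e'$, with ranks $1,1$.

(b) If $D>0$ and $w_B\le z_B<0$: edges $e,\ e'-e,\ e$, with ranks $1,2,2,1$.

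(c) If $D>0$, $z_B<0$ and $w_B\le0$: edges $e,\ e'$, with ranks $1,2,3$.

(d) If $z_B<0<w_B$ and $\rho=w_B/|z_B|$: the edge $e$, followed by the edges $(0,D\rho^{j-2}/|z_B|)$ for $2\le j\le n$, with ranks $1,\dots,n+1$.

In (a)–(c), $K=f_G/|f_B|$. In (d), $0\le f_G/|f_B|-K=O(\rho^n)$ if $\rho<1$, and $K\to\infty$ with $n$ if $\rho\ge1$.

*Proof.* The weight $e'-e=(-y_B,y_G)$ has $Z=W=-D$. Hence all margins in (a)–(c) are zero. In each of these cases the weights sum to $(-f_B,f_G)$.

In (d), we have $Z_1=0$, $W_j=D\rho^{j-1}$ for $j\ge1$, and $Z_{j+1}=-W_j$. Thus all margins vanish except the last, which is positive. If $\rho<1$, then $\sum_j b_j$ increases geometrically fast to $z_G+D/|f_B|=|z_B|f_G/|f_B|$, while $\sum_j g_j=|z_B|$. If $\rho\ge1$, the sum diverges. ∎

**Theorem 2.** In every regime, $\delta_{\rm opt}(T,R)\le\delta^*+O(\Gamma(\varepsilon))$.

*Proof.* *Regime 1.* If $\bar z,\bar w>0$, send no information. Then $\Delta_t\ge\min\{\bar z,\bar w\}$, and the regret bound gives a gap of $O(\varepsilon)$.

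Otherwise, (1) and $\bar f>0$ imply $D>0$ and $\bar z\le0$, so $z_B<0$. Chain (c), or chain (d) with a large fixed $n$, then has $\psi K>1-\psi$. With $\alpha=(1-\psi)/K$, Lemma 1 gives a gap of $O(\varepsilon)$.

*Regimes 2–4.* Use chains (a), (b) and (c), respectively. Their largest ranks are $r=1,2,3$. With $\alpha=(1-\kappa)\psi$, Lemma 1 bounds the gap by $\delta^*+O(\kappa+\varepsilon/\kappa^r)$. Take $\kappa=\varepsilon^{1/(r+1)}$.

*Regime 5.* Here $\rho=e^{-\lambda}<1$, because $f_B<0$. Use chain (d) with $\alpha=(1-n\rho^n)\psi$. Then $\mu=z_G\psi\rho^n$, edge $j$ has probability $O(\rho^j)$, and the null signals have probability $\delta^*+O(n\rho^n)$.

For a large constant $A\ge1$, we claim that

$$x_{v_j}\le\hat x_j:=A\varepsilon\rho^{-n}\prod_{k=1}^j(A\rho^{k-n}).$$

The case $j=0$ follows from (4). For $j\ge1$ we have $\varepsilon\le\rho^j\hat x_{j-1}$, so (4) gives $x_{v_j}\le O(\rho^{j-n})\,\hat x_{j-1}$ with a constant independent of $A$. This proves the claim by induction.

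The sequence $\hat x_j$ is nondecreasing, and

$$\ln\hat x_n=-\ell+(n+1)\ln A+\lambda n(n+1)/2 .$$

Choose $n=\lfloor\sqrt{2\ell/\lambda}\rfloor-C_0$, so that $\lambda n^2/2\le\ell-\lambda C_0n$. For a large integer constant $C_0$, this gives $\hat x_n\le\rho^n$. The gap is therefore at most $\delta^*+O(n\rho^n)=\delta^*+O(\sqrt\ell\,e^{-\sqrt{2\lambda\ell}})$. ∎

## IV. Lower Bounds for All Stationary Policies

We now fix an arbitrary policy. Its alphabets may be very large, so we need a concentration bound that does not depend on their size.

**Lemma 3.** Let $\xi_t(s)$ be adapted, with $|\xi_t(s)|\le\frac12\mathbf 1\{s\text{ is sent in round }t\}$. With probability at least $1-2/T$, for all $s$ and all $t\le T$,

$$\Big|\sum_{u\le t}\big(\xi_u(s)-\mathbb E[\xi_u(s)\mid\mathcal F_{u-1}]\big)\Big|\le R/4 .$$

*Proof.* At most $2T^3$ signals have $m(s)\ge T^{-3}$. For these, Azuma's inequality and a union bound give failure probability at most $2T^4\cdot2T^{-8}$. The probability that some other signal is sent twice is at most $\frac{T^2}{2}\sum_{m(s)<T^{-3}}m(s)^2\le1/T$. If none is, each of their sums has absolute value at most $1$. ∎

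### A. Bounds from the potential

A *profile* $\sigma\subseteq S_1\cup S_2$ is a set of signals at which the players invest. Let $V(\sigma)$ be the probability that both invest, and let $\Delta(s,\sigma)$ be the corresponding value of $\Delta_t(s)$. In Regimes 2–5, let $L(\sigma)=V^*-V(\sigma)$. The potential

$$\Phi(\sigma)=\mathbb E[z_\theta+w_\theta;\text{ both invest}]+\mathbb E[z_\theta;\text{ exactly one invests}]$$

satisfies $\Phi(\sigma\cup\{s\})-\Phi(\sigma\setminus\{s\})=\Delta(s,\sigma)$. Fix a maximizer $\sigma^*$ of $\Phi$.

Call a sequence $\sigma_1,\dots,\sigma_T$ *admissible* if, for all $s$ and $t$,

$$\sum_{u\le t:\ s\notin\sigma_u}\Delta(s,\sigma_u)\le R/4,\qquad-\sum_{u\le t:\ s\in\sigma_u}\Delta(s,\sigma_u)\le R/4.\tag{5}$$

A round spent at $\sigma^*$ increases neither sum.

**Lemma 4.** For each admissible sequence, there are $R$-learners with $\mathbb E\,\delta(T)\ge1-\frac1T\sum_tV(\sigma_t)-4/T$.

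*Proof.* Each learner follows the sequence until one of its running regrets exceeds $R/2$, and then switches to uniformly initialized Hedge. In any environment, its expected regrets are at most $R/2+\frac12+\sqrt T\le R$. Apply Lemma 3 to both regrets in the process that always follows the sequence. By (5), no learner switches with probability at least $1-4/T$. ∎

**Theorem 3.** In Regimes 1–3, $\delta_{\rm opt}(T,R)\ge\delta^*+\Omega(\Gamma(\varepsilon))$.

*Proof.* *Regime 1.* Play $\emptyset$ for $\lfloor R/2\rfloor$ rounds and then $\sigma^*$. This sequence is admissible, and Lemma 4 applies.

*Regime 2.* For $0\le\kappa\le\frac12$, the game with $w_\theta$ replaced by $w_\theta-\kappa$ has potential $\Phi_\kappa=\Phi-\kappa V$. Suppose that $\Phi_\kappa(\sigma)\ge\bar z$, and that some player best responds at $\sigma$ in this game. We claim that

$$\kappa V(\sigma)\le\psi w_G-|w_B|\,(V(\sigma)-\psi)=|w_B|\,L(\sigma).\tag{6}$$

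If $z_B\ge0$, this follows from

$$0\le\Phi_\kappa(\sigma)-\bar z=\mathbb E[w_\theta-\kappa;\text{ both invest}]-\mathbb E[z_\theta;\text{ neither invests}].$$

If $z_B<0$, it follows because the best responder's payoff

$$\mathbb E[w_\theta-\kappa;\text{ both invest}]+\mathbb E[z_\theta;\text{ he invests alone}]$$

is nonnegative and $z_G\le w_G$. Both cases use $\mathbb P(B,\text{ both invest})\ge V(\sigma)-\psi$.

Let $\kappa=\sqrt\varepsilon$ and let $\sigma$ maximize $\Phi_\kappa$. Comparison with the profile $S_1$ gives $\Phi_\kappa(\sigma)\ge\bar z$. Hence (6) applies, and since $\kappa+|w_B|\le1$ it yields $L:=L(\sigma)\ge\kappa V^*\ge\kappa\psi$. The same argument with $\kappa=0$ gives $L(\sigma^*)\ge0$.

Obtain $\sigma'$ from $\sigma$ by letting either player best respond in the original game. Then $\Phi(\sigma')\ge\Phi(\sigma)\ge\bar z$, so (6) with $\kappa=0$ gives $V(\sigma')\le V^*$. By the optimality of $\sigma$,

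$$\Phi(\sigma')-\Phi(\sigma)\le\kappa\big(V(\sigma')-V(\sigma)\big)\le\kappa L .$$

The left side is the sum of that player's possible improvements over all his signals. Thus a round at $\sigma$ adds at most $\kappa L$ to any sum in (5).

Play $\sigma$ for $\min\{T,\lfloor R/(4\kappa L)\rfloor\}$ rounds and then $\sigma^*$. This sequence is admissible, and the average of $L(\sigma_t)$ is at least $\min\{L,\varepsilon/(8\kappa)\}=\Omega(\sqrt\varepsilon)$.

*Regime 3.* Since $z_G\le f_G$ and $z_B<0$, every profile satisfies

$$\Phi(\sigma)\le\psi f_G-|f_B|\,(V(\sigma)-\psi)=|f_B|\,L(\sigma).\tag{7}$$

Put $c_1=\psi D/|f_B|$ and $\kappa=(\varepsilon/(8c_1))^{1/3}$. If $\Phi(\sigma^*)\ge c_1\kappa$, then playing $\sigma^*$ throughout suffices by (7). Assume therefore that $\Phi(\sigma^*)<c_1\kappa$.

Let $F_s=\Delta(s,\emptyset)=\Phi(\{s\})<c_1\kappa$, with positive and negative parts $F_s^+$ and $F_s^-$. Let $\sigma$ maximize $\Phi(\sigma)-\kappa\sum_{s\in\sigma}F_s^-$. Comparison with $\emptyset$ gives

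$$c_1\kappa>\Phi(\sigma)\ge\kappa\sum_{s\in\sigma}F_s^-\ge0 .$$

The sum $\sum_{s\in\sigma}F_s$ is the expectation of $z_\theta$ times the number of investors. Therefore

$$-c_1<\sum_{s\in\sigma}F_s\le2\psi z_G+2z_B(V(\sigma)-\psi)=-2c_1+2|z_B|\,L(\sigma),$$

and so $L(\sigma)>c_1$.

Play $\emptyset$ for $T_0=\lceil\kappa^2T\rceil$ rounds, then $\sigma$ for $\lfloor\kappa T\rfloor$ rounds, and then $\sigma^*$. By optimality, $\Delta(s,\sigma)\ge0$ for $s\in\sigma$, and $\Delta(s,\sigma)\le\kappa F_s^-$ for $s\notin\sigma$. So the second sum in (5) is never positive, and the first never exceeds $T_0F_s^+\le2c_1\kappa^3T=R/4$. All three profiles have $L\ge0$ by (7). Hence the average of $L(\sigma_t)$ is $\Omega(\kappa)$, and Lemma 4 applies. ∎

**Remark 1.** The policy used in Regime 2 is public, so private signals improve neither the limit nor the rate in the game of [1]. Obedience alone does not explain this. Suppose $\delta^*>0$. Recommend $(I,I)$ in state $G$ and on bad-state mass $x$, and otherwise recommend $I$ to one uniformly chosen player. These recommendations are obeyed whenever $\psi w_G+xw_B+z_B(1-\psi-x)/2\ge0$, which permits a gap strictly below $\delta^*$.

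### B. Bounds from switching times

In Regimes 4 and 5, both $y_G$ and $y_B$ are positive, and one standard algorithm is hard for every policy. Let $U_t(s)$ be the sum of $d_u$ over the rounds $u\le t$ in which $s$ was sent. *Cold Hedge* is defined by

$$\frac{p_t(s)}{1-p_t(s)}=\frac1T\exp\big(\eta\,(U_{t-1}(s)-R/2)\big),\qquad\eta=\sqrt{\ln T/T}.$$

Its expected regret is at most $R/2+\ln(2T)/\eta+\eta T/8\le R$. For $R=16\sqrt{T\ln T}$, it is Hedge with initial odds $T^{-9}$ on investing.

Let $t_s$ be the first time at which $U_t(s)\ge R/2$, with $t_s=T$ if there is none. Put $\tau_s=t_s/T$. Then $\tau_s\in[\varepsilon,1]$, and $p_t(s)\le1/T$ for $t\le t_s$.

**Lemma 5 (timed obedience).** In Regimes 4 and 5, with probability at least $1-2/T$, every signal with $\tau_s<1$ satisfies

$$\sum_{\theta,s'}m(\theta,s,s')\Big[z_\theta+y_\theta\Big(1-\frac{\tau_{s'}}{\tau_s}\Big)^+-\frac{\varepsilon}{8\tau_s}\Big]\ge0.\tag{8}$$

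*Proof.* On the event of Lemma 3, $\sum_{t\le t_s}\Delta_t(s)\ge R/4$. Also, $\sum_{t\le t_s}p_t(s')\le(t_s-t_{s'})^++1$. Since $0<y_\theta\le1$,

$$\sum_{\theta,s'}m(\theta,s,s')\big[z_\theta t_s+y_\theta(t_s-t_{s'})^+\big]\ge R/4-1\ge R/8 .$$

Divide by $t_s$ and use $m(s)\le1$. ∎

Sequential obedience [5] credits a player with the full externality of an earlier mover. In (8), he loses the fraction $\tau_{s'}/\tau_s$ of it. The next lemma converts this loss into a bound that does not involve the policy. Put $c_0=\min\{|f_B|,y_G/2,y_B/2,1/16\}$.

**Lemma 6.** In Regimes 4 and 5, let $h:[\varepsilon,1)\to[-\frac12,\frac12]$, and define

$$Q_\theta(a,b)=z_\theta h(a)+w_\theta h(b)+c_0\Big(\frac\varepsilon a+\frac ab+b\Big).$$

Suppose that $Q_B\ge0$ and $Q_G\ge\omega>0$ for all $\varepsilon\le a\le b<1$. Then, under every policy, cold Hedge has

$$\mathbb E\,\delta(T)\ge\delta^*+\frac{\psi\min\{\omega,w_G/2\}}{|f_B|}-\frac3T .$$

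*Proof.* Fix a realization of the switching times. For a pair of signals, let $a\le b$ be their two values of $\tau$, and put $\hat V=\mathbb E_m[1-b]$. In each round $t\le bT$, the product of their investment probabilities is at most $1/T$. Hence

$$1-\mathbb E\,\delta(T)\le\mathbb E\hat V+1/T .$$

Let $\nu=1-h$ on $[\varepsilon,1)$ and $\nu(1)=0$. On the event of Lemma 5, multiply (8) by $\nu(\tau_s)$ and sum over the signals of both players. Dropping the later signal's $\varepsilon$ term, we obtain $|f_B|\hat V\le\mathbb E_m\Lambda_\theta(a,b)$, where

$$\Lambda_\theta(a,b)=|f_B|(1-b)+\nu(a)\Big(z_\theta-\frac\varepsilon{8a}\Big)+\nu(b)\Big(w_\theta-y_\theta\frac ab\Big).$$

If $b<1$, then $\nu(a),\nu(b)\ge\frac12$, and so $\Lambda_\theta\le|f_B|+f_\theta-Q_\theta$. If $b=1$, then $\Lambda_B\le0$ and $\Lambda_G\le\frac32z_G\le f_G-w_G/2$. In all cases,

$$\Lambda_B\le0,\qquad\Lambda_G\le|f_B|+f_G-\min\{\omega,w_G/2\}.$$

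Thus $\hat V\le V^*-\psi\min\{\omega,w_G/2\}/|f_B|$ with probability at least $1-2/T$. Since $\hat V\le1$ always, the claim follows. ∎

**Theorem 4.** In Regimes 4 and 5, under every policy, cold Hedge has $\mathbb E\,\delta(T)\ge\delta^*+\Omega(\Gamma(\varepsilon))$, with a constant that depends only on the game.

*Proof.* *Regime 4.* Let $\kappa=\varepsilon^{1/4}$. Set $h(\tau)=-c_0\kappa/2$ for $\tau<\kappa^2$, and $h(\tau)=c_0\kappa/2$ otherwise.

If one of $\varepsilon/a$, $a/b$ and $b$ is at least $\kappa$, then $Q_\theta\ge c_0\kappa/2$. Otherwise $a<\kappa b<\kappa^2$ and $b>a/\kappa>\varepsilon/\kappa^2=\kappa^2$, so $Q_\theta\ge y_\theta c_0\kappa/2$. Lemma 6 applies with $\omega=y_Gc_0\kappa/2$.

*Regime 5.* With $\rho=w_B/|z_B|=e^{-\lambda}$, define

$$H(\tau)=\inf\Big\{\sum_{k\ge0}\rho^k\zeta_k:\ \zeta_k\in(0,1],\ \prod_{k\ge0}\zeta_k\ge\tau\Big\}\le\frac1{1-\rho}.$$

Prepending $a/b$ to a feasible sequence shows that

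$$H(a)\le a/b+\rho H(b)\qquad(0<a\le b\le1).\tag{9}$$

Take $h=c_0(1-\rho)H$. Applying (9) to $(a,b)$ and to $(\varepsilon,a)$ gives

$$Q_B\ge-|z_B|\big(h(a)-\rho h(b)\big)+c_0\,a/b\ge0,$$

$$Q_G\ge z_Gh(a)+c_0\,\varepsilon/a\ge z_Gc_0(1-\rho)H(\varepsilon).$$

It remains to bound $H(\varepsilon)$. The arithmetic–geometric mean inequality, applied to the first $j$ terms, gives

$$H(\varepsilon)\ge j\rho^{(j-1)/2}\varepsilon^{1/j}.$$

For $j=\lceil\sqrt{2\ell/\lambda}\rceil$, both $\lambda(j-1)/2$ and $\ell/j$ are at most $\sqrt{\lambda\ell/2}$. Hence $H(\varepsilon)\ge\sqrt{2\ell/\lambda}\,e^{-\sqrt{2\lambda\ell}}$, and Lemma 6 applies. ∎

This completes the proof of Theorem 1.

**Remark 2.** Without payments, initialization can be worth much more than a constant factor. In Regime 5, send no information and start Hedge from the reciprocal odds $Te^{\eta R/2}$. While both players have $U_{t-1}\ge-R/2$, each invests with probability at least $1-1/T$, so $\Delta_t\ge\bar w-1/T>0$. On the event of Lemma 3, induction then gives $U_t\ge-R/4$ throughout. Hence $\mathbb E\,\delta(T)\le4/T$. When $\bar f=0$, the starting point alone therefore changes the best achievable gap from subpolynomial decay to $O(1/T)$.

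## V. Steering EXP3.P Players from a Cold Start

Hedge is slow because it accumulates evidence against investing while it waits. The algorithm used in [1], EXP3.P, adds a bias to its gain estimates, and this bias limits the evidence that can accumulate. A related use of biased estimates, for tracking the best arm, appears in [14].

EXP3.P [15] uses gains $g_a\in[0,1]$, here the payoffs plus $\frac12$. It samples from $P=(1-\gamma)q+\gamma/2$. It then multiplies each weight $q_a$ by $\exp\big(\eta(g_a\mathbf 1\{a\text{ played}\}+\beta)/P_a\big)$ and normalizes. We assume

$$\eta,\gamma=\Theta(T^{-1/2}),\qquad\beta=\Theta\big(\sqrt{\ln T/T}\big),$$

which includes the standard tuning for confidence $1-1/T$.

**Theorem 5.** Fix $A>0$. In each of Regimes 2–5, there is a policy under which EXP3.P learners with any initial weights $q_a\ge T^{-A}$ satisfy

$$\mathbb E\,\delta(T)\le\delta^*+T^{-1/4+o(1)}.$$

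*Proof.* We take $T$ large. Fix a signal $s$, and write $p=p_t(s)$, $\bar p=1-p$, and $X_t=\ln(q_N/q_I)$. The increments of $X_t$ are bounded by a constant $B_0$, since $\eta/\gamma=O(1)$. Put $k=\beta/(2\eta)=\Theta(\sqrt{\ln T})$.

*Step 1: a drift inequality.* When $s$ is sent,

$$X_{t+1}-X_t=\eta Y+\eta\beta\Big(\frac1{\bar p}-\frac1p\Big),\qquad Y=\frac{g_N\mathbf 1\{N\text{ played}\}}{\bar p}-\frac{g_I\mathbf 1\{I\text{ played}\}}p .$$

Given $\mathcal F_{t-1}$ and that $s$ is sent, we have $\mathbb EY=-\Delta_t(s)/m(s)$ and $\mathbb EY^2\le1/\bar p+1/p$. If $\bar p\ge\beta$, then $k\eta Y\le1$. Using $e^x\le1+x+x^2$ for $x\le1$, we obtain

$$\ln\mathbb E\big[e^{k(X_{t+1}-X_t)}\mid\mathcal F_{t-1},\,s\text{ sent}\big]\le\frac\beta2\Big(\frac{3\beta}{2\bar p}-\frac\beta{2p}-\frac{\Delta_t(s)}{m(s)}\Big).\tag{10}$$

*Step 2: a uniform moment bound.* If $X_t\ge\ln T$, then $p\le\gamma$, and the right side of (10) is negative because $\beta/\gamma\to\infty$. Otherwise $e^{kX_{t+1}}\le(e^{B_0}T)^k$. Hence, for all $t\le T$,

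$$\mathbb E\,e^{kX_t}\le T^{Ak}+T(e^{B_0}T)^k=T^{O(k)}.\tag{11}$$

*Step 3: propagation along the chain.* Put

$$C_1=12e^{B_0},\qquad\mu=(4C_1\beta T^{4/k})^{1/2}=T^{-1/4+o(1)},\qquad t_0=\Big\lceil\frac{(\ln T)^2}{\beta\mu}\Big\rceil .$$

Use the chain of Lemma 2 for the regime, with $n=\lceil\ln T/\lambda\rceil$ in case (d). Take $\alpha=\psi-n\mu/z_G$ in (2). The null signals then have probability $\delta^*+O(n\mu)$.

Let $E_t\in\mathcal F_{t-1}$ be the event that $1-p_u(v)\le\mu/2$ for every chain signal $v$ and every $u$ with $r(v)t_0<u\le t$. Let $s$ have rank $r$, and let $t>(r-1)t_0$. On $E_t$, inequality (3) gives $\Delta_t(s)\ge\mu/2$. There are two cases.

- If $\bar p\ge6\beta/\mu$, the right side of (10) is at most $-\beta\Delta_t(s)/(4m(s))$. Averaging over whether $s$ is sent gives $\mathbb E[e^{k(X_{t+1}-X_t)}\mid\mathcal F_{t-1}]\le1-\beta\mu/16$.
- If $\bar p<6\beta/\mu$, then $q_N\le\bar p\le\frac12$. So $e^{X_t}\le12\beta/\mu$ and $e^{X_{t+1}}\le C_1\beta/\mu$.

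Therefore $M_t=\mathbb E[e^{kX_t}\mathbf 1_{E_{t-1}}]$ satisfies

$$M_{t+1}\le(1-\beta\mu/16)M_t+(C_1\beta/\mu)^k .$$

For $t>rt_0$, iterating and using (11) gives

$$M_t\le e^{-(\ln T)^2/16}\,T^{O(k)}+T(C_1\beta/\mu)^k\le2T(C_1\beta/\mu)^k,$$

because $k\ln T=o((\ln T)^2)$.

If $1-p_t(s)>\mu/2$, then $e^{X_t}\ge q_N>\mu/4$. By Markov's inequality, this occurs together with $E_{t-1}$ with probability at most $2T(4C_1\beta/\mu^2)^k=2T^{-3}$. A union bound over the first failure gives $\mathbb P(E_T^c)\le2(n+1)T^{-2}$. Consequently,

$$\mathbb E\,\delta(T)\le\delta^*+O(n\mu)+(n+1)t_0/T+\mathbb P(E_T^c)=\delta^*+T^{-1/4+o(1)}.\qquad∎$$

## VI. Numerical Examples

The values in this section are computed from Theorem 1; no simulations are used.

The second experiment of [1] has $\psi=0.7$, $z_G=z_B=0.2$, $w_G=0.3$ and $w_B=-0.36$. Here $\bar w=0.102>0$, so a gap of order $\varepsilon$ is attainable without payments. Lowering $\psi$ to $0.5$ moves the game into Regime 2, with $\delta^*=1/12$.

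A single family displays all five rates. Take $\psi=1/4$, $z_G=0.1$, $w_G=0.2$, $z_B=-0.2$ and $R=16\sqrt{T\ln T}$. The last column omits logarithmic factors.

| $w_B$ | Regime | $\delta^*$ | $\delta_{\rm opt}-\delta^*$ |
|---|---|---|---|
| $-0.5$ | 2 | $0.65$ | $T^{-1/4}$ |
| $-0.3$ | 3 | $0.60$ | $T^{-1/6}$ |
| $-0.1$ | 4 | $0.50$ | $T^{-1/8}$ |
| $0.1$ | 5 | $0$ | $2^{-\sqrt{\log_2T}}$ |
| $0.15$ | 1 | $0$ | $T^{-1/2}$ |

As joint investment becomes more attractive, the limiting gap falls but is approached more slowly. This continues until $\bar f$ turns positive, where the fastest rate takes over.

## VII. Conclusion

We have determined the limiting directness gap and its optimal rate for payment-free steering in the two-state investment game, for all bad-state payoffs. Five rates occur, and one of them is slower than every power of the horizon. That rate is forced by Hedge from a cold start, whereas the bias of EXP3.P restores polynomial speed.

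Our results concern stationary policies tuned to a known horizon, and we have not shown that the exponent in Theorem 5 is optimal. It also remains open which rates occur with three or more players.

## References

[1] A. E. Yorulmaz, R. K. Velicheti, M. Bastopcu, and T. Başar, "A soft inducement framework for incentive-aided steering of no-regret players," arXiv:2508.21672, 2025.

[2] T. Lin and Y. Chen, "Generalized principal-agent problem with a learning agent," arXiv:2402.09721, 2024.

[3] B. H. Zhang et al., "Steering no-regret learners to a desired equilibrium," arXiv:2306.05221, 2023.

[4] A. E. Yorulmaz and T. Başar, "Learning and steering in incomplete-information games," arXiv:2611.07589, 2026.

[5] S. Morris, D. Oyama, and S. Takahashi, "Implementation via information design in binary-action supermodular games," *Econometrica*, vol. 92, 2024.

[6] F. Farhadi and M. Chli, "Robust information design for multi-agent systems with complementarities: Smallest-equilibrium threshold policies," arXiv:2602.22915, 2026.

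[7] A. Rubinstein, "The electronic mail game: Strategic behavior under 'almost common knowledge'," *American Economic Review*, vol. 79, 1989.

[8] D. Bergemann and S. Morris, "Information design: A unified perspective," *Journal of Economic Literature*, vol. 57, 2019.

[9] L. Mathevet, J. Perego, and I. Taneva, "On information design in games," *Journal of Political Economy*, vol. 128, 2020.

[10] T. Ui, "Robust equilibria of potential games," *Econometrica*, vol. 69, 2001.

[11] J. Wu, H. Xu, and F. Yao, "Multi-agent learning for iterative dominance elimination: Formal barriers and new algorithms," *Conference on Learning Theory*, 2022, arXiv:2111.05486.

[12] I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm, "(Doubly) exponential lower bounds for follow the regularized leader in potential games," arXiv:2601.23248, 2026.

[13] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

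[14] J.-Y. Audibert and S. Bubeck, "Regret bounds and minimax policies under partial monitoring," *Journal of Machine Learning Research*, vol. 11, 2010.

[15] S. Bubeck and N. Cesa-Bianchi, "Regret analysis of stochastic and nonstochastic multi-armed bandit problems," *Foundations and Trends in Machine Learning*, vol. 5, 2012.
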